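# The cube-root price of averaging symmetric linear estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study convex combinations of $k$ symmetric linear estimators of the mean in a linear model of dimension $p$. The matrices have eigenvalues in $[0,1]$ and need not commute. Let $K$ be the least total quadratic risk of a combination, in units of the error variance, and let $\ell=\log k\le p$. Suppose that the errors are sub-Gaussian, the squared length of the mean is $O(p)$ in the same units, and the variance is estimated at rate $p^{-1/2}$. Weights chosen by Mallows' criterion then have excess risk $O((pK\ell^2)^{1/4}+p^{1/3}\ell^{2/3})$. They are therefore asymptotically optimal once $K\gg p^{1/3}\ell^{2/3}$. A closed-form extrapolation of the fit lowers the excess risk to $O(\sqrt{K\ell}+p^{1/3}\ell^{2/3})$.

For Gaussian errors, $k\ge p$ and $p^{1/3}\ell^{2/3}\le K\le p$, both bounds are sharp in the worst case over families. The second is the order of the minimax regret among all estimators, and the first among all rules for choosing weights. For $k\ge p$ and $\ell\le K\ll p^{1/3}\ell^{2/3}$, there are families for which no estimator stays within a constant factor of the oracle.

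*MSC:* Primary 62G08; secondary 62C20

*Keywords:* Estimated risk; Model averaging; Minimax regret; Noncommuting smoothers; Oracle inequality

## 1. Introduction

We observe an $n\times1$ vector

$$y=\eta+e,\qquad \eta=X\beta, \tag{1.1}$$

where $X$ has full column rank $p$ and the errors are independent and identically distributed with mean zero and variance $\sigma^2$. Let the columns of $U$ be an orthonormal basis for the range of $X$. Put $z=U'y$, $\theta=U'\eta$ and $\xi=U'e$. Write $|\cdot|$ for the Euclidean or Frobenius norm and $\rho(\cdot)$ for the operator norm.

A symmetric $p\times p$ matrix $S$ defines the estimator $USz$, with loss and risk

$$L(S)=|Sz-\theta|^2,\qquad r(S)=|(I-S)\theta|^2+\sigma^2\operatorname{tr}S^2. \tag{1.2}$$

For a general estimator, $R(\hat\eta)=E|\hat\eta-\eta|^2$. We do not divide risks by $p$.

Beran (2007) considered families $S(t)$ with eigenvalues in $[0,1]$, allowing the eigenvectors to move with $t$. When $t$ has fixed dimension, the family is suitably smooth and $|\eta|^2=O(p)$, he showed that minimizing estimated risk comes within $o(p)$ of the best risk in the family. But a useful smoother has risk $o(p)$ itself. This leaves two questions. How small may the oracle risk be before adaptation fails? And is minimizing estimated risk the best way to adapt?

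We answer both for the families

$$S(t)=\sum_{i=1}^k t_iS_i,\qquad t\in N=\Big\{t\in[0,1]^k:\ \sum_i t_i=1\Big\}, \tag{1.3}$$

in which $k$ may be exponentially large in $p$. Throughout,

$$K=K(\eta)=\sigma^{-2}\min_{t\in N}r(S(t)),\qquad \ell=\log k,\qquad K_0=p^{1/3}\ell^{2/3}. \tag{1.4}$$

The *regret* of an estimator is $\sigma^{-2}R(\hat\eta)-K$.

**Example 1.** *Running weighted means.* Beran's family of span 3 is (1.3) with two vertices: the identity, and the smoother with weights $(1/4,1/2,1/4)$. On an incomplete or irregular layout, one may take the $S_i$ to be any symmetric doubly stochastic matrices, for instance one for each lag. These generally do not commute, and they may have negative eigenvalues.

**Example 2.** *Averages of penalized fits.* Let $S_i=(I+V_i)^{-1}$, where the penalty matrices $V_i$ are positive semidefinite and otherwise arbitrary.

**Example 3.** *Submodel averaging.* Let the $S_i$ be orthogonal projections, not necessarily nested. Choosing $t$ by the criterion of Mallows (1973) is the model averaging method of Hansen (2007).

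Our upper bounds assume eigenvalues in $[0,1]$, sub-Gaussian errors, $|\eta|^2=O(p\sigma^2)$, $\ell\le p$ and an accurate variance estimator. Our lower bounds are for Gaussian errors and $k\ge p$, and hold in the worst case over families. We find the following.

- Mallows' criterion is asymptotically optimal when $K/K_0\to\infty$.
- Adaptation is impossible in general when $\ell\le K=o(K_0)$.
- For $K_0\le K\le p$, the least regret attainable by choosing $t$ from the data has order $(pK\ell^2)^{1/4}$.
- In the same range, the least regret attainable by any estimator has order $K_0+\sqrt{K\ell}$. It is attained by a short step out of the family, and it is of smaller order whenever $K_0\ll K\ll p$.

Earlier work falls into three groups. Ordered families can be tuned at a cost free of $k$ (Kneip, 1994; Bellec and Yang, 2020). Competing with the best single vertex costs $O(\ell)$ under Gaussian errors (Leung and Barron, 2006; Dalalyan and Salmon, 2012; Bellec, 2018).

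For convex combinations of many fixed vectors, the regret has order $\sqrt{p\ell}$ (Nemirovski, 2000; Tsybakov, 2003). Bellec (2018, Proposition 7.2) proved this upper bound for Mallows' criterion applied to affine estimators. Peng (2026) showed that the criterion attains the minimax rate for convex aggregation of affine estimators, a rate that takes no account of the size of $K$. For $k\ge p$, such bounds give asymptotic optimality only when $K\gg\sqrt{p\ell}$. Peng (2025) noted that lower bounds built from intercepts do not capture the difficulty of averaging linear estimators.

For general submodels under four error moments, Wan et al. (2010), Zhang (2021) and Peng (2025) proved asymptotic optimality under conditions such as $k^2/K\to0$. These conditions are polynomial in $k$, though they allow heavier tails than ours.

The upper bounds below rest on one identity, (4.6). It shows that the quantity governing the overfitting of Mallows' criterion also governs how much can be gained by extrapolating the fit. Adjusting a linear fit along a line has a precedent in the Stein-type estimators of Li (1985), where the line passes through the data vector. The sampling device in Section 4.6 is Maurey's, as used by Nemirovski and Tsybakov.

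## 2. Adaptive and extrapolated estimators

Given a variance estimator $\hat\sigma^2$, the estimated risk of $S$ is

$$\hat r(S)=|z-Sz|^2+\hat\sigma^2(2\operatorname{tr}S-p). \tag{2.1}$$

Let $\hat t$ be a measurable minimizer of $\hat r(S(t))$ over $N$. Put $\hat S=S(\hat t)$ and $\hat\eta_{\rm M}=U\hat Sz$. Next define

$$\hat S^\alpha=(1+2\alpha)\hat S-\alpha I,$$

and let $\hat\alpha$ minimize $\hat r(\hat S^\alpha)$ over $\alpha\in[0,1]$, with $\hat S$ held fixed. The *extrapolated estimator* is

$$\hat\eta_{\rm E}=(1+2\hat\alpha)\hat\eta_{\rm M}-\hat\alpha\,\hat\eta_{\rm LS},\qquad \hat\eta_{\rm LS}=Uz. \tag{2.2}$$

**Remark.** Finding $\hat t$ is a convex quadratic program. Then $\hat\alpha$ is the truncation to $[0,1]$ of

$$\frac{(z-\hat Sz)'(2\hat Sz-z)+\hat\sigma^2(p-2\operatorname{tr}\hat S)}{|2\hat Sz-z|^2},$$

provided the denominator is not zero. There are no tuning constants.

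We use the following assumptions, with fixed positive $a$ and $\kappa$.

**A1.** Each $S_i$ is symmetric with eigenvalues in $[0,1]$, and $3\le k\le e^p$.

**A2.** Model (1.1) holds, with $E\exp\{e_1^2/(\kappa\sigma^2)\}\le2$ and $|\eta|^2\le ap\sigma^2$.

**A3.** $E(\hat\sigma^2-\sigma^2)^2\le\kappa\sigma^4\ell/p$.

The variance estimator may depend on $z$. When $n\ge2p$, the least squares variance estimator satisfies A3 after enlarging $\kappa$.

**Theorem 1.** *Under A1 to A3 there is $C=C(a,\kappa)$ such that*

$$\sigma^{-2}R(\hat\eta_{\rm M})\le K+C\{(pK\ell^2)^{1/4}+K_0\}. \tag{2.3}$$

*Along any sequence of such problems with $K/K_0\to\infty$, we have $R(\hat\eta_{\rm M})/(\sigma^2K)\le1+o(1)$ and*

$$\frac{L(\hat S)}{\min_{t\in N}L(S(t))}\to1\quad\text{in probability}. \tag{2.4}$$

**Theorem 2.** *Under A1 to A3 there is $C=C(a,\kappa)$ such that*

$$\sigma^{-2}R(\hat\eta_{\rm E})\le K+C\{\sqrt{K\ell}+K_0\}. \tag{2.5}$$

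For the lower bounds, take $n=p$, $U=I$ and standard normal errors. Define

$$\Delta(p,k,\bar K)=\sup_{S_1,\dots,S_k}\ \inf_{\hat\eta}\ \sup_{|\eta|^2\le p,\ K(\eta)\le\bar K}\{R(\hat\eta)-K(\eta)\}. \tag{2.6}$$

The outer supremum is over families satisfying A1 for which the set of means is nonempty. Define $\Delta_N$ in the same way, but restrict the infimum to estimators $S(T)y$, where $T$ is a statistic with values in $N$.

**Theorem 3.** *For all sufficiently large $p$, all $p\le k\le e^p$ and all $K_0\le\bar K\le p$,*

$$\Delta(p,k,\bar K)\asymp K_0+\sqrt{\bar K\ell},\qquad \Delta_N(p,k,\bar K)\asymp(p\bar K\ell^2)^{1/4}, \tag{2.7}$$

*with absolute constants. Both lower bounds are attained by families of orthogonal projections.*

At $\bar K=p$, both expressions reduce to the classical rate $\sqrt{p\ell}$. Below that they separate. If $k=p$ and $\bar K=p^{2/3}$, then up to logarithms the classical bound is $p^{1/2}$, the best choice of weights has regret $p^{5/12}$, and extrapolation has regret $p^{1/3}$.

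A *three-cell fit* partitions the $p$ sites into three sets and replaces each observation by the mean of its set.

**Theorem 4.** *For every $A\ge1$ there are $c>0$ and $p_0$ with the following property. Let $p\ge p_0$, $p\le k\le e^p$ and $\ell\le\bar K\le K_0$. Then there are $k$ three-cell fits, and a finite set of means with $\max_j|\eta_j|\le1$ and $K(\eta)\le\bar K$, over which every estimator satisfies*

$$\max_\eta\{R(\hat\eta)-AK(\eta)\}\ge c\,\bar K\,(K_0/\bar K)^{3/4}. \tag{2.8}$$

Thus the ratio to the oracle risk is unbounded when $\bar K=o(K_0)$. Taking $\bar K=K_0$ shows that the remainder $K_0$ cannot be reduced even by allowing a large leading constant.

The last theorem replaces dimension by signal energy and admits negative eigenvalues. Its estimator involves an exhaustive search.

**Theorem 5.** *Suppose that the errors are Gaussian with known variance and that $p,k\ge3$. Put $\mathcal E=|\eta|^2/\sigma^2$. For any symmetric $S_1,\dots,S_k$ with $\rho(S_i)\le1$ there is an estimator whose regret, at every $\eta$, is at most*

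$$C\{\mathcal E^{1/3}\ell^{2/3}+K^{2/3}(\ell\log p)^{1/3}+\ell\log p\}. \tag{2.9}$$

*If the $S_i$ are also positive semidefinite, its regret is at most*

$$C\{\mathcal E^{1/3}\ell^{2/3}+\sqrt{K\ell}+\ell\}. \tag{2.10}$$

*The constant $C$ is absolute.*

**Example 1** (*continued*). Let $\mathcal E=O(p)$ and $\ell\le p/\log^3p$. By (2.9), under Gaussian errors with known variance, the best running weighted mean can be matched asymptotically on any layout once $K\gg K_0$. Three-cell fits are symmetric and doubly stochastic, so Theorem 4 shows that this threshold is sharp for the class.

**Examples 2 and 3** (*continued*). Theorems 1 and 2 apply with no condition on the sizes of the penalties or on the relations among the submodels. Statement (2.4) is the form of asymptotic optimality used in the model averaging literature.

## 3. Case study: averages of cell means

This section proves Theorem 4. Here and in Section 4.4 we use

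$$s=\lfloor(p\bar K/\ell^2)^{1/4}\rfloor,\qquad d=\lfloor\gamma\ell\rfloor, \tag{3.1}$$

where $\gamma\le1/8$ is a small constant. If $\ell\le\bar K\le p$, $k\ge p$ and $p$ is large, then $s,d\ge1$ and

$$\tfrac14\gamma(p\bar K\ell^2)^{1/4}\le sd\le\gamma(p\bar K\ell^2)^{1/4},\qquad s2^d\le k. \tag{3.2}$$

We divide $\{1,\dots,sd\}$ into $s$ blocks of size $d$. A family with fewer than $k$ members is completed by repetition.

### 3.1. The family

Since $\bar K\le K_0$, we have $s^3d\le\gamma p$. We can therefore choose disjoint sets of sites $G^+$ and $G^-$, each of size $g=\lceil p/4\rceil$, and $F_j^+$ and $F_j^-$ for $1\le j\le sd$, each of size $s^2$.

For each block $b$ and each sign pattern $(\epsilon_j)_{j\in b}$, form the partition whose cells are

$$G^+\cup\bigcup_{j\in b}F_j^{\epsilon_j},\qquad G^-\cup\bigcup_{j\in b}F_j^{-\epsilon_j},\qquad\text{all remaining sites}.$$

This gives $s2^d$ three-cell fits.

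For $\epsilon\in\{-1,1\}^{sd}$, let $\eta^\epsilon$ equal $\pm1$ on $G^\pm$, $\pm\epsilon_j/s$ on $F_j^\pm$, and zero elsewhere. Let $S^\epsilon$ be the average of the $s$ fits whose patterns agree with $\epsilon$. Under each of these fits the three cell means of $\eta^\epsilon$ are $\mu$, $-\mu$ and $0$, where

$$\mu=(g+ds)/(g+ds^2).$$

A site in $F_j^\pm$ lies outside the third cell for exactly one of the $s$ fits. Hence $S^\epsilon\eta^\epsilon=\mu\eta^\epsilon$. We also have $1-\mu\le4ds^2/p$, $|\eta^\epsilon|^2\le p$ and $\operatorname{tr}(S^\epsilon)^2\le3$. Therefore

$$K(\eta^\epsilon)\le16d^2s^4/p+3\le16\gamma^2\bar K+3. \tag{3.3}$$

This is at most $\bar K$ for large $p$.

### 3.2. The risk of an arbitrary estimator

Give $\epsilon$ the uniform distribution. The unit contrasts between $F_j^+$ and $F_j^-$ are orthonormal, and $\eta^\epsilon$ has coordinate $\sqrt2\,\epsilon_j$ along the $j$th contrast. The Bayes problem splits into $sd$ copies of estimating $\pm\sqrt2$ in standard normal noise. Every estimator therefore has average risk at least $c_0sd$, for an absolute $c_0>0$.

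Now $(p\bar K\ell^2)^{1/4}=\bar K(K_0/\bar K)^{3/4}\ge\bar K$. By (3.2) and (3.3), the left side of (2.8) is at least

$$(c_0\gamma/4-16A\gamma^2)(p\bar K\ell^2)^{1/4}-3A.$$

Taking $\gamma$ small in terms of $A$, and then $p$ large, proves Theorem 4. □

### 3.3. Discussion

Changing the weights in this example rotates the eigenvector that carries the signal. A rotation through a small angle $\tau$ moves the fit by about $\tau\sqrt p$, so the data must determine a point in a simplex of that radius. Apart from logarithms, this costs $\tau\sqrt p$. The oracle pays only for an eigenvalue deficit of order $\tau^2$, which costs $\tau^4p$. The two costs balance at $p^{1/3}$.

For larger angles the eigenvalue deficit dominates. In the example of Section 4.4, no choice of weights removes it, whereas extrapolation can. This explains the gap in (2.7).

Some questions remain. Our logarithmic dependence on $k$ uses sub-Gaussian errors, while Beran assumed only four moments. We have not determined the exact regret when $k<p$, or when negative eigenvalues are allowed.

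## 4. Proofs

We rescale so that $\sigma=1$. The letters $C$ and $c$ denote positive constants that may change from line to line. In Sections 4.1 to 4.3 they depend only on $a$ and $\kappa$. We first record three published results.

**Proposition 1.** *Under A2, let $B$ be a $p\times p$ matrix with $\rho(B)\le1$, and let $f\in\mathbb R^p$. For $x>0$, with probability at least $1-4e^{-x}$,*

$$|\xi'B\xi-\operatorname{tr}B|+|\xi'f|\le C\{x^{1/2}(|B|^2+|f|^2)^{1/2}+x\}.$$

This combines the Hanson–Wright inequality (Rudelson and Vershynin, 2013), applied to $UBU'$, with the sub-Gaussian tail bound for $e'Uf$.

**Proposition 2** (Bellec, 2018). *Suppose that the errors are standard normal. Given finitely many matrices $B_j$ with $\rho(B_j)\le1$ and positive weights $\pi_j$ of total mass at most one, there is an estimator whose risk at every $\theta$ is at most*

$$\min_j\{E|B_jz-\theta|^2+C(1+\log(1/\pi_j))\}.$$

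**Proposition 3** (Tropp, 2012, Theorem 1.3). *If $Y_1,\dots,Y_m$ are independent, centered, symmetric $p\times p$ matrices with $\rho(Y_j)\le2$, then*

$$P\Big\{\lambda_{\max}\Big(m^{-1}\sum_jY_j\Big)\ge\delta\Big\}\le p\exp(-m\delta^2/32).$$

### 4.1. Uniform deviation bounds

Put $P=p+|\theta|^2\le(1+a)p$. Define four affine functions of $S$:

$$J(S)=\theta'(I-S)\theta+\operatorname{tr}S+\ell,$$

$$X_1(S)=\xi'(I-S)\theta,\qquad X_2(S)=\xi'S\xi-\operatorname{tr}S,\qquad X_3(S)=(\hat\sigma^2-1)\operatorname{tr}S.$$

Expanding (2.1) gives

$$\hat r(S)=L(S)+Z(S)+|\xi|^2-p\hat\sigma^2,\qquad Z=2(X_1-X_2+X_3). \tag{4.1}$$

If the eigenvalues of $S$ lie in $[0,1]$, then $S^2\preceq S$ and $(I-S)^2\preceq I-S$. These relations and the Cauchy–Schwarz inequality give

$$r(S)\le J(S)-\ell\le\min\{P,\sqrt{P\,r(S)}\}. \tag{4.2}$$

Let

$$W=\sqrt\ell+\max_{S\in\{0,I,S_1,\dots,S_k\}}\frac{|X_1(S)|+|X_2(S)|+|X_3(S)|}{\sqrt{J(S)}}.$$

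For each $S$ in this list, Proposition 1 and (4.2) bound $(|X_1|+|X_2|)/\sqrt J$ by $C(\sqrt x+x/\sqrt\ell)$, with probability at least $1-4e^{-x}$. Also $X_3^2/J\le p(\hat\sigma^2-1)^2$. A union bound, integration over $x$, and A3 yield $EW^2\le C\ell$.

The $X_j$ and $J$ are affine and the square root is concave. Hence

$$|X_1(S)|+|X_2(S)|+|X_3(S)|\le W\sqrt{J(S)} \tag{4.3}$$

throughout the convex hull of $0,I,S_1,\dots,S_k$.

Similarly, $L(S(t))-r(S(t))=\sum_{h,i}t_ht_iG_{hi}$, where

$$G_{hi}=\xi'S_hS_i\xi-\operatorname{tr}(S_hS_i)-2\xi'S_h(I-S_i)\theta.$$

Here $|S_hS_i|^2+|S_h(I-S_i)\theta|^2\le r(S_i)\le J(S_i)$. The same argument, with a union bound over $k^2$ pairs, gives a variable $W_1$ with $EW_1^2\le C\ell$ and

$$|L(S(t))-r(S(t))|\le W_1\sqrt{J(S(t))}\qquad\text{for all }t\in N. \tag{4.4}$$

### 4.2. Proof of Theorem 1

Write $\Lambda=EL(\hat S)$ and $\Gamma=EJ(\hat S)$. Let $\tilde S$ minimize the risk over the family. By (4.1) and (4.3),

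$$L(\hat S)\le L(\tilde S)+Z(\tilde S)+2W\sqrt{J(\hat S)}.$$

The variables $X_1(\tilde S)$ and $X_2(\tilde S)$ are centered, and $\operatorname{tr}\tilde S\le\sqrt{pK}$. Thus A3 gives $EZ(\tilde S)\le C\sqrt{K\ell}$, and so

$$\Lambda\le K+C\sqrt{K\ell}+C\sqrt{\ell\Gamma}. \tag{4.5}$$

Put $u=\xi-\theta$, so that $E|u|^2=P$. For every symmetric $S$,

$$(Sz-\theta)'u=\xi'S\xi+\theta'(I-S)\theta-\theta'\xi=J(S)-\ell+X_2(S)-\theta'\xi. \tag{4.6}$$

Apply this with $S=\hat S$, and write $v=\hat Sz-\theta$. By (4.3), $X_2(\hat S)\ge-\{J(\hat S)+W^2\}/2$. Since $E\theta'\xi=0$,

$$Ev'u\ge\Gamma/2-C\ell. \tag{4.7}$$

The left side is at most $\sqrt{P\Lambda}$, so $\Gamma\le C\sqrt{p\Lambda}+C\ell$. Substituting in (4.5) gives

$$\Lambda\le K+C\{\sqrt{K\ell}+(p\Lambda\ell^2)^{1/4}+\ell\}. \tag{4.8}$$

Now $\ell\le K_0$ and $(p\Lambda\ell^2)^{1/4}=\Lambda^{1/4}K_0^{3/4}$. Young's inequality therefore yields

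$$\Lambda\le C(K+K_0). \tag{4.9}$$

Insert (4.9) on the right side of (4.8). Since $K\le P$, we have $\sqrt{K\ell}\le C(pK\ell^2)^{1/4}$, and (2.3) follows. The regret divided by $K$ is at most $C\{(K_0/K)^{3/4}+K_0/K\}$, which gives the statement about the risk ratio.

Finally, (4.2) to (4.4) and $r(S(t))\ge K$ imply

$$E\sup_{t\in N}\frac{|L(S(t))-r(S(t))|+|Z(S(t))|}{r(S(t))}\le C\{(K_0/K)^{3/4}+\ell/K\}\to0.$$

By (4.1), $\hat t$ minimizes $L(S(t))+Z(S(t))$. This proves (2.4). □

### 4.3. Proof of Theorem 2

First fix a nonrandom $\alpha\in(0,1]$. We have

$$\hat S^\alpha z-\theta=(1+2\alpha)v-\alpha u.$$

By (4.7),

$$\begin{aligned}EL(\hat S^\alpha)&=(1+2\alpha)^2\Lambda-2\alpha(1+2\alpha)Ev'u+\alpha^2P\\&\le\Lambda+8\alpha\Lambda-\alpha\Gamma+C\ell+\alpha^2P.\end{aligned}$$

Bound the first $\Lambda$ by (4.5) and the second by (4.9). The negative term now absorbs the overfitting term, because $C\sqrt{\ell\Gamma}-\alpha\Gamma\le C^2\ell/(4\alpha)$. Thus

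$$EL(\hat S^\alpha)\le K+C\{\sqrt{K\ell}+\alpha(K+K_0)+\ell/\alpha+\alpha^2p\}.$$

With $\alpha=\min\{(\ell/p)^{1/3},(\ell/K)^{1/2}\}$, this becomes

$$EL(\hat S^\alpha)\le K+C(\sqrt{K\ell}+K_0). \tag{4.10}$$

It remains to compare $\hat\alpha$ with this $\alpha$. As a function of $\alpha$, $\hat r(\hat S^\alpha)$ is quadratic with leading coefficient

$$D=|2\hat Sz-z|^2=|2v-u|^2.$$

Put $x=|\hat\alpha-\alpha|\le1$. Since $\hat\alpha$ is the minimizer over an interval containing $\alpha$,

$$\hat r(\hat S^{\hat\alpha})\le\hat r(\hat S^\alpha)-Dx^2.$$

Because $Z$ is affine, $Z(\hat S^\alpha)=Z(\hat S)+2\alpha\{Z(\hat S)-Z(I/2)\}$. Using (4.1) to (4.3), we obtain

$$L(\hat S^{\hat\alpha})-L(\hat S^\alpha)\le8xW\sqrt{P+\ell}-Dx^2. \tag{4.11}$$

Moreover,

$$|u|^2=P+X_2(I)-2X_1(0)\ge P-3W\sqrt{P+\ell}.$$

Solving this quadratic inequality and using $W\ge\sqrt\ell$ gives

$$\sqrt{P+\ell}\le|u|+4W\le\sqrt D+2|v|+4W.$$

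Since $8xW\sqrt D-Dx^2\le16W^2$, the right side of (4.11) is at most $48W^2+16W|v|$. Its expectation is at most $C\ell+C\sqrt{\ell\Lambda}$, which is at most $C(\sqrt{K\ell}+K_0)$ by (4.9). Together with (4.10), this proves (2.5). □

### 4.4. Proof of Theorem 3: rules that choose weights

The upper bounds in (2.7) follow from Theorems 1 and 2 with $\hat\sigma^2=1$. We now bound $\Delta_N$ from below.

Take $s$ and $d$ from (3.1). Use one coordinate with unit vector $f_0$, together with $sd$ further coordinates divided into $s$ blocks. Let $\mathcal F$ consist of the $s2^d$ unit vectors that equal $\pm d^{-1/2}$ on one block and vanish elsewhere. Put

$$H=\sqrt{p/2},\qquad \tau=s\sqrt d/H,\qquad \nu=\tau^2/(1+\tau^2).$$

Then $\tau^2\le2\gamma\sqrt{\bar K/p}\le2\gamma$. The family consists of the projections onto the vectors $f_0+\tau f$, $f\in\mathcal F$. The means are

$$\theta^\epsilon=Hf_0+\epsilon,\qquad \epsilon\in\{-1,1\}^{sd}.$$

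They satisfy $|\theta^\epsilon|^2=H^2+sd\le p$.

The average of the $s$ projections that agree with $\epsilon$ has trace one. It maps $\theta^\epsilon$ to $\mu\theta^\epsilon$, where $\mu=(1+\tau^2/s)/(1+\tau^2)$. Since $0\le1-\mu\le\nu$,

$$K(\theta^\epsilon)\le\nu^2(H^2+sd)+1\le4\gamma^2\bar K+1\le\bar K. \tag{4.12}$$

For any weights $T$ there is a vector $\bar f$ in the convex hull of $\mathcal F$ such that

$$f_0'\{S(T)z-\theta^\epsilon\}=-\nu H+\frac{f_0'\xi+\tau\bar f'z}{1+\tau^2}.$$

The Gaussian maximal inequality gives

$$E\max_{f\in\mathcal F}|f'z|\le\sqrt d+\sqrt{2\log(2k)}\le3\sqrt\ell.$$

We also have $\nu H\le\tau s\sqrt d$ and $\ell\le2d/\gamma$. The mean squared error in the coordinate $f_0$ is therefore at least

$$\nu^2H^2-2\nu H(1+3\tau\sqrt\ell)\ge\nu^2H^2-C\sqrt\gamma\,sd.$$

As in Section 3.2, the other coordinates contribute at least $c\,sd$ on average over $\epsilon$, with $c$ absolute. Subtracting the first bound in (4.12) leaves average regret at least

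$$(c-C\sqrt\gamma-4\gamma^2)sd-1.$$

For small $\gamma$ and large $p$, (3.2) now gives $\Delta_N\ge c(p\bar K\ell^2)^{1/4}$.

### 4.5. Proof of Theorem 3: arbitrary estimators

Theorem 4, with $A=1$ and oracle bound $K_0$, gives $\Delta\ge cK_0$. It remains to prove $\Delta\ge c\sqrt{\bar K\ell}$. We may assume that $\bar K/\ell$ exceeds a large constant, since otherwise $\sqrt{\bar K\ell}\le C\ell\le CK_0$.

Work in $m=\lfloor\bar K/4\rfloor$ coordinates, with all matrices and means vanishing on the others. In this subsection put

$$q=\lfloor\sqrt k/2\rfloor,\qquad s=\lfloor c_1\sqrt{m/\ell}\rfloor\ge1,$$

where $c_1\le1$ is a small absolute constant.

*The family.* A Hamming ball of radius $s/2$ in $\{1,\dots,q\}^s$ has at most $2^sq^{s/2}$ points. A greedy choice therefore gives a set $\Omega$ of words at mutual distance at least $s/2$, with $\log|\Omega|\ge s\ell/12$ for large $p$.

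Draw independent uniform sign vectors $a_{b,i}\in\{-1,1\}^m$, for $b\le s$ and $i\le q$. For $\omega\in\Omega$, put $Y^\omega=\sum_ba_{b,\omega_b}$. If $\omega$ and $\omega'$ are at distance $h$, the coordinates of $Y^\omega-Y^{\omega'}$ are independent sums of $2h$ signs. Bernstein's inequality gives

$$hm\le|Y^\omega-Y^{\omega'}|^2\le3hm$$

outside an event of probability $2e^{-cm}$. There are at most $e^{2s\ell}\le e^{2c_1m}$ pairs. For small $c_1$, some choice of the signs therefore works for all pairs. Fix such a choice.

The family consists of $0$, $I_m$ and the projections $\operatorname{diag}\{(1+a_{b,i})/2\}$. It has at most $sq+2\le k$ members. For $\gamma\le1/4$, its convex hull contains the diagonal matrices with entries

$$\lambda^\omega=\tfrac12+\gamma Y^\omega/s\in[\tfrac14,\tfrac34]^m.$$

For distinct words,

$$\gamma^2m/(2s)\le|\lambda^\omega-\lambda^{\omega'}|^2\le3\gamma^2m/s. \tag{4.13}$$

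*The prior.* Choose $\omega$ uniformly and write $\lambda=\lambda^\omega$. Given $\omega$, let the $\theta_j$ be independent $N(0,\lambda_j/(1-\lambda_j))$ variables. The $z_j$ are then independent $N(0,1/(1-\lambda_j))$ variables, and $E(\theta_j\mid z,\omega)=\lambda_jz_j$. Since $K(\theta)\le r(\operatorname{diag}\lambda)$, every estimator satisfies

$$E\{|\hat\theta-\theta|^2-K(\theta)\}\ge\sum_jE(\hat\theta_j-\lambda_jz_j)^2.$$

Let $z_{-j}$ denote $z$ without its $j$th coordinate. Given $\omega$ and $z_{-j}$, the density of $z_j$ is bounded below on $[1,2]$ by an absolute constant. Hence

$$E(\hat\theta_j-\lambda_jz_j)^2\ge c\int_1^2E\{\hat\theta_j(z_{-j},x)/x-\lambda_j\}^2dx\ge c\,E\operatorname{Var}(\lambda_j\mid z).$$

The Bayes regret is thus at least a constant times the Bayes risk for estimating $\lambda$.

By (4.13), the Kullback–Leibler divergence between the laws of $z$ under any two words is at most $C\gamma^2m/s$. Since $m/s\le4s\ell/c_1^2$, a small absolute $\gamma$ makes this at most $s\ell/48$. By Fano's inequality, every rule for identifying $\omega$ errs with probability at least $1/2$. The separation in (4.13) then bounds the Bayes regret below by $cm/s\ge c\sqrt{\bar K\ell}$.

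*Restriction to the parameter set.* The ball $\mathcal B=\{\theta\in\mathbb R^m:|\theta|^2\le\bar K\}$ lies in the parameter set of (2.6), because $0$ belongs to the family and $\bar K\le p$. Projecting an estimator onto $\mathcal B$ does not increase its risk there. After projection, its loss at $\theta\notin\mathcal B$ is at most $4|\theta|^2$.

Under the prior, $|\theta|^2$ is stochastically dominated by $3\chi_m^2$, while $\bar K\ge4m$. The complement of $\mathcal B$ therefore contributes at most an absolute constant to the Bayes regret. It follows that $\Delta\ge c\sqrt{\bar K\ell}-C$, which completes the proof for large $p$. □

### 4.6. Proof of Theorem 5

For an integer $q\ge4$, let

$$\psi_q(x)=\min\{1,(qx-1)_+/(q-2)\}.$$

For each pair $4\le q\le m\le p$ and each sequence $i_1,\dots,i_m$, form the candidate

$$\psi_q(\bar S),\qquad \bar S=m^{-1}\sum_{j=1}^mS_{i_j},$$

and give it weight $k^{-m}m^{-4}$. Add the identity with weight $1/2$. The weights have total mass less than one. Our estimator is the one supplied by Proposition 2.

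Let $S=S(t)$ be the oracle, and draw the indices independently from $t$. Put $c_q=(1-2/q)^{-2}\le1+12/q$. For $m\ge q$ and all real $x$,

$$\{1-\psi_q(x)\}^2\le c_q(1-x-1/m)^2,\qquad \psi_q(x)^2\le c_q(x-1/q)_+^2. \tag{4.14}$$

*Bias.* Write $Q_i=I-S_i$, $Q=I-S$ and $\bar Q=I-\bar S$. The eigenvalues of $Q_i$ lie in $[0,2]$, so $Q_i^2\preceq2Q_i$. Averaging over the draw gives $E\bar Q=Q$ and $E\bar Q^2\preceq Q^2+2Q/m$. Consequently

$$E(\bar Q-I/m)^2\preceq Q^2+I/m^2.$$

Applying (4.14) to the eigenvalues of $\bar S$, we get

$$E|\{I-\psi_q(\bar S)\}\theta|^2\le c_q\{|(I-S)\theta|^2+\mathcal E/m^2\}. \tag{4.15}$$

*Variance in general.* Suppose that $m\ge64q^2\log p$. By Proposition 3, $\bar S\preceq S+I/q$ outside an event of probability $1/p$. When this ordering holds, Weyl's inequality and (4.14) give $\operatorname{tr}\psi_q(\bar S)^2\le c_q\operatorname{tr}S^2$. The trace never exceeds $p$, so

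$$E\operatorname{tr}\psi_q(\bar S)^2\le c_q\operatorname{tr}S^2+1. \tag{4.16}$$

*Variance in the positive semidefinite case.* Here we may take $q=m$. Let

$$V=(S_{i_1}^{1/2},\dots,S_{i_m}^{1/2}),$$

so that $m\bar S=VV'$. The matrix $V'V$ has the same nonzero eigenvalues, and its diagonal blocks are at most $I$. Let $O$ be its off-diagonal part. Then $V'V\preceq I+O$, and Weyl's inequality gives

$$\operatorname{tr}(m\bar S-I)_+^2\le|O|^2=\sum_{j\ne j'}\operatorname{tr}(S_{i_j}S_{i_{j'}}).$$

The right side has expectation $m(m-1)\operatorname{tr}S^2$. By (4.14), inequality (4.16) holds again.

*Conclusion.* In either case, (4.15) and (4.16) show that some candidate has risk at most $c_q(K+\mathcal E/m^2)+1$. The logarithm of its reciprocal weight is at most $5m\ell$. Proposition 2 bounds the regret by

$$C(K/q+\mathcal E/m^2+m\ell). \tag{4.17}$$

This bound also holds when $m>p$, because the identity has risk $p\le m\ell$.

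For (2.9), take

$$q=\max\{4,\lceil(K/(\ell\log p))^{1/3}\rceil\},\qquad m=\lceil\max\{64q^2\log p,(\mathcal E/\ell)^{1/3}\}\rceil.$$

For (2.10), take

$$q=m=\lceil\max\{4,(K/\ell)^{1/2},(\mathcal E/\ell)^{1/3}\}\rceil.$$

Substitution in (4.17) proves both bounds. □
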